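# The price of a linear-system Maratos correction in SQP for minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP algorithm of Zhu, Cai and Jian for finite minimax problems obtains its Maratos correction from a linear system in place of a second quadratic program. We determine what this saving costs, for least-norm corrections, Lipschitz gradients that are bounded on the level set, and bounded, uniformly positive definite matrices. The worst-case iteration count rises from $O(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-3})$ for approximate stationarity, and from $O(\varepsilon^{-1})$ to $\Theta(\varepsilon^{-2})$ for convex minimization with a bounded level set. For four strongly convex quadratics with a degenerate minimizer, the algorithm with identity matrices has error of exact order $1/k$ from an open set of starting points, although the uncorrected method converges linearly. For suitably chosen matrices tending to the exact Hessian, the loss of strict complementarity alone can also make convergence sublinear. A regularized linear system with one extra test restores the complexity bounds. For $C^2$ functions it also gives unit steps eventually along superlinear directions, without linear independence or strict complementarity.

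*Keywords:* Minimax problem; SQP algorithm; Maratos effect; Iteration complexity; Sublinear convergence

## 1. Introduction

We study the finite minimax problem

$$\min_{x\in R^n} f(x),\qquad f(x)=\max_{j\in I}f_j(x),\qquad I=\{1,\dots,m\},\tag{1.1}$$

with smooth $f_j$. Write $I(x)=\{j\mid f_j(x)=f(x)\}$. A point $x$ is a K–T point if there are multipliers with

$$\sum_{j\in I(x)}\lambda_j\nabla f_j(x)=0,\qquad \sum_{j\in I(x)}\lambda_j=1,\qquad \lambda_j\ge0.\tag{1.2}$$

The SQP method for (1.1) takes its direction $d$ from a quadratic program (QP) [2]. The line search may refuse the unit step arbitrarily close to a solution, which is the Maratos effect [3]. A standard cure is to compute a correction $\tilde d$ and search along the arc $td+t^2\tilde d$ [4]. In [5,6] the correction solves a second QP.

Zhu, Cai and Jian [1] obtain the correction more cheaply, from a linear system built on the active set of the first QP. They prove global convergence, and a superlinear rate under linear independence, strict complementarity and second-order conditions. Linear-system corrections also appear in [7], and in [8], where strict complementarity is not required.

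The analysis in [1] treats the correction as harmless whenever $\|\tilde d\|\le\|d\|$. For uncorrected methods of this type, $O(\varepsilon^{-2})$ complexity and linear convergence under quadratic growth are known [9–11]. A recent complexity analysis [12] includes correction steps, but it concerns a cubic regularization method for equality constraints with independent gradients. We know of no work that asks what is lost when the second QP is traded for a linear system.

We show that essentially a factor $1/\varepsilon$ is lost. Under H 2.1 and H 2.2 below, the worst-case iteration counts are as follows.

| Problem and target | No correction, or QP correction | Least-norm correction of [1] |
|---|---|---|
| general, $\Vert d^k\Vert<\varepsilon$ | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ |
| convex with bounded level set, $f(x^k)-\min f<\varepsilon$ | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ |
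| strongly convex, $\Vert d^k\Vert<\varepsilon$ | $O(\log\varepsilon^{-1})$ | $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log\varepsilon^{-1})$ |

The upper bounds follow standard lines, and the lower bounds are our main results. The first two are attained by problems in the plane that satisfy every hypothesis of [1] (Theorem 3.3). The third is attained on one fixed degenerate problem, from an open set of starting points (Theorem 4.1). A further example, with specially chosen matrices, violates only strict complementarity. There the correction turns superlinear convergence into sublinear convergence (Theorem 4.4).

The cause is the same in all cases. The linear system ignores nearly active functions, and the correction can push them up. Our lower bounds concern the algorithm of [1]. We make no claim about methods that use other working sets, or that drop the correction once the unit step fails.

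Finally, we give a linear-system correction that has the bounds of the middle column. It also removes the Maratos effect along superlinear directions for $C^2$ problems, with no nondegeneracy assumption (Theorem 5.1).

## 2. Description of the algorithms

Two assumptions are in force throughout.

**H 2.1.** The gradients $\nabla f_j$ are $L$-Lipschitz on $R^n$ and have norm at most $G$ on $\{x\mid f(x)\le f(x^0)\}$. Moreover, $f^*=\inf f>-\infty$.

**H 2.2.** The matrices $H_k$ are symmetric, with eigenvalues in a fixed interval $[a,b]$, $a>0$.

At the iterate $x^k$ put $g_j=\nabla f_j(x^k)$, $\ell_j(h)=f_j(x^k)+g_j^Th$ and $\Delta_k=f(x^k)-f^*$. The method of [1] is the following.

**Algorithm A.**

*Step 0.* Choose $x^0$, $H_0$, $\alpha\in(0,\frac12)$ and $\tau\in(2,3)$. Set $k=0$.

*Step 1. The directions.*

1.1 Let $(z_k,d^k)$, with multipliers $\lambda^k$, solve
$$\min\ z+\tfrac12d^TH_kd\quad\text{s.t.}\quad \ell_j(d)-f(x^k)\le z,\ j\in I.\tag{2.1}$$
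Stop if $d^k=0$.

1.2 Let $J_k$ be the active set of (2.1), and let $j_k=\min I(x^k)$. Let $A_k$ have the columns $g_j-g_{j_k}$, $j\in J_k\setminus\{j_k\}$.

1.3 If these columns are independent, let $s$ be the least-norm solution of
$$(g_j-g_{j_k})^Ts=-\|d^k\|^\tau-(f_j-f_{j_k})(x^k+d^k),\qquad j\in J_k\setminus\{j_k\}.\tag{2.2}$$

1.4 Set $\tilde d^k=s$ if $s$ has been computed and $\|s\|\le\|d^k\|$. Otherwise set $\tilde d^k=0$.

*Step 2. The arc search.* Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$f(x^k+td^k+t^2\tilde d^k)\le f(x^k)-\alpha t(d^k)^TH_kd^k.\tag{2.3}$$

*Step 3. Updates.* Set $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$, choose $H_{k+1}$, increase $k$ and return to Step 1.

The solution of (2.2) is not specified in [1]. The least-norm solution is the natural choice for which the estimate $\|\tilde d^k\|=O(\|d^k\|^2)$ of [1, Lemma 4.3] holds. We call the term $\|d^k\|^\tau$ in (2.2) the *shift*.

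The superlinear convergence theorem of [1] uses $C^2$ functions and the following conditions, which we assume only where stated. Here $x^*$ is the limit of the iterates.

- **(LI)** For every $x$, the vectors $(\nabla f_j(x),-1)$, $j\in I(x)$, are linearly independent.
- **(SC)** The multipliers at $x^*$ are positive on $I(x^*)$.
- **(SO)** The Hessian of the Lagrangian at $x^*$ is nonsingular, and the second-order sufficient condition holds.
- **(DM)** $H_k$ converges, and $P_k\big(H_k-\sum_j\lambda^k_j\nabla^2f_j(x^k)\big)d^k=o(\|d^k\|)$, where $P_k$ projects orthogonally onto the null space of $A_k^T$.

Define
$$M_k(s)=\max_{j\in I}\{f_j(x^k+d^k)+g_j^Ts\}.$$
We call a correction $s$ *safe* if
$$\|s\|\le\|d^k\|,\qquad M_k(s)\le M_k(0)+\tfrac12(d^k)^TH_kd^k.\tag{2.4}$$
The zero correction is safe. The QP correction of [6] minimizes $M_k(s)+\frac12(d^k+s)^TH_k(d^k+s)$ and is dropped if it is longer than $d^k$. Comparison with $s=0$ shows that it is safe too.

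**Algorithm B.** Replace Steps 1.2–1.4 of Algorithm A by the following steps.

1.2′ Let $y^k=x^k+d^k$ and $E_k=\{j\mid f_j(y^k)\ge f(y^k)-\|d^k\|\}$.

1.3′ Let $(s,\zeta)\in R^n\times R$ minimize
$$\sum_{j\in E_k}\big(f_j(y^k)+g_j^Ts-\zeta\big)^2+\|d^k\|^2\|s\|^2.\tag{2.5}$$

1.4′ Set $\tilde d^k=s$ if $s$ is safe. Otherwise set $\tilde d^k=0$.

Step 1.3′ amounts to one positive definite linear system, so no rank test is needed. The regularization follows the Levenberg–Marquardt rule of [13], and $E_k$ is an active-set estimate in the spirit of [14].

## 3. Global complexity of the algorithms

The letters $c,C$ denote positive constants that may change from line to line. We omit the index $k$ within one iteration.

In (2.1), $\lambda$ is a probability vector supported on $J_k$, and $Hd=-\sum_j\lambda_jg_j$. Hence $z=\sum_j\lambda_jf_j(x)-f(x)-d^THd$. Also $z\ge g_j^Td$ for $j\in I(x)$. Therefore
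$$a\|d\|^2\le d^THd\le -z=|z|\le G\|d\|.\tag{3.1}$$

**Lemma 3.1.** *There is $c>0$, depending only on $L,G,a,b,\alpha$, with the following properties.*

(i) *If $\|\tilde d^k\|\le\|d^k\|$, then $t_k\ge c|z_k|/\|d^k\|$ and $\Delta_k-\Delta_{k+1}\ge c|z_k|\,\|d^k\|$.*

(ii) *If $\tilde d^k$ is safe, then $\Delta_k-\Delta_{k+1}\ge c|z_k|$.*

**Proof.** Let $t\in(0,1]$ and $h=td+t^2\tilde d$. Since $\|h\|\le2t\|d\|$,
$$f(x+h)\le\max_j\ell_j(h)+2Lt^2\|d\|^2.$$

(i) We have $\ell_j(h)\le f(x)+tz+t^2G\|d\|$, and $\|d\|\le G/a$ by (3.1). With $C_1=G+2LG/a$ this gives
$$f(x+h)\le f(x)-t|z|+C_1t^2\|d\|.$$
By (3.1), condition (2.3) holds for all $t\le(1-\alpha)|z|/(C_1\|d\|)$, and this number is less than 1. So $t_k$ is at least half of it. The second bound follows from $\Delta_k-\Delta_{k+1}\ge\alpha at_k\|d\|^2$.

(ii) Since $|f_j(x+d)-\ell_j(d)|\le\frac L2\|d\|^2$, condition (2.4) implies
$$\ell_j(d+\tilde d)\le f(x)+z+(L+b/2)\|d\|^2.$$
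The vector $h$ is the convex combination of $0$, $d$ and $d+\tilde d$ with weights $1-t$, $t-t^2$ and $t^2$. With $C_2=3L+b/2$ we obtain
$$f(x+h)\le f(x)-t|z|+C_2t^2\|d\|^2.$$
Thus $t_k\ge\min\{1,(1-\alpha)a/(2C_2)\}$. The same inequality and (2.3) give
$$t_k|z|\le\big(1+C_2/(\alpha a)\big)(\Delta_k-\Delta_{k+1}).\qquad∎$$

**Theorem 3.2.** *Let $0<\varepsilon\le\frac12$. Compare Algorithm A with any variant whose corrections are safe, such as Algorithm B.*

(a) *The number of $k$ with $\|d^k\|\ge\varepsilon$ is $O(\varepsilon^{-3})$ for Algorithm A, and $O(\varepsilon^{-2})$ for safe corrections.*

(b) *Let the $f_j$ be convex, and let the level set in H 2.1 have diameter at most $R$. The number of $k$ with $\Delta_k\ge\varepsilon$ is $O(\varepsilon^{-2})$ for Algorithm A, and $O(\varepsilon^{-1})$ for safe corrections.*

(c) *Let the $f_j$ be $\mu$-strongly convex. The number of $k$ with $\|d^k\|\ge\varepsilon$ is $O(\varepsilon^{-1}\log\varepsilon^{-1})$ for Algorithm A. For safe corrections it is $O(\log\varepsilon^{-1})$, and $\Delta_{k+1}\le(1-c)\Delta_k$.*

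*The constants depend only on $L,G,a,b,\alpha,\Delta_0$ and, where they occur, $R$ and $\mu$.*

**Proof.** Part (a) follows by summing the bounds of Lemma 3.1 and using (3.1).

In (b) and (c), let $x^*$ be a minimizer, and put $\mu=0$ in (b). Comparing $d$ with $\theta(x^*-x)$ in (2.1) gives
$$|z|\ge\theta\Delta+\tfrac12(\theta\mu-\theta^2b)\|x-x^*\|^2,\qquad 0\le\theta\le1.\tag{3.2}$$

(b) Convexity gives $\Delta\le GR$. Taking $\theta=\Delta/(GR+bR^2)$ in (3.2), we get $|z|\ge c\Delta^2$. Moreover,
$$f^*\ge\sum_j\lambda_j\ell_j(x^*-x)=f(x)+z-d^TH(x^*-x-d)\ge f(x)-(G+bR)\|d\|,$$
so $\|d\|\ge c\Delta$. Lemma 3.1 now yields $\Delta_{k+1}\le\Delta_k-c\Delta_k^{\nu+1}$, with $\nu=2$ for Algorithm A and $\nu=1$ for safe corrections. Hence $\Delta_{k+1}^{-\nu}\ge\Delta_k^{-\nu}+c$.

(c) Taking $\theta=\min\{1,\mu/b\}$ gives $|z|\ge c\Delta$. So $\Delta_{k+1}\le(1-c\|d^k\|)\Delta_k$ for Algorithm A, and $\Delta_{k+1}\le(1-c)\Delta_k$ for safe corrections. Lemma 3.1(ii), applied to an uncorrected step from $x^k$, shows that $\Delta_k\ge c\|d^k\|^2$. Thus $\|d^k\|\ge\varepsilon$ is possible only while $\Delta_k\ge c\varepsilon^2$, and both counts follow. ∎

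One might hope to improve these bounds by tightening the length test in Step 1.4. The next theorem therefore allows a general test $\|s\|\le\psi(\|d^k\|)$. We take $\psi$ nondecreasing, with $\psi(r)\le r$ and $\psi(r)/r^2\to\infty$ as $r\to0$. The last property is what guarantees that corrections of size $O(\|d^k\|^2)$ eventually pass. Algorithm A has $\psi(r)=r$.

**Theorem 3.3.** *Let $H_k\equiv I_2$. For every sufficiently small $\varepsilon$ and each $D\in\{1,1/\varepsilon\}$, there are a convex problem with $n=2$, $m=4$ and a starting point such that*
$$\|d^k\|\ge\varepsilon,\qquad \Delta_k\ge D\varepsilon\qquad\text{for all }k\le\frac{D\,\psi(\varepsilon)}{8\varepsilon^3}.\tag{3.3}$$
*The problem has $L\le2$, $G\le7$, $\Delta_0\le10$ and $R\le7D$, and* (LI), (SC), (SO), (DM) *hold.*

For $\psi(r)=r$, the choices $D=1/\varepsilon$ and $D=1$ show that Theorem 3.2(a) and (b) are sharp for Algorithm A. No admissible $\psi$ recovers the bounds for safe corrections.

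**Proof.** Put $\beta=\psi(\varepsilon)$. Choose a negative integer power $\eta$ of 2 such that $\sigma=\eta\beta\in[4\varepsilon^2,8\varepsilon^2)$. Put $d=(\varepsilon,-\sigma)$ and $\delta=\|d\|^\tau/(2\beta)$. Since $2<\tau<3$, we have $\sigma<\delta<\frac12$ for small $\varepsilon$. For $x=(u,v)$ define
$$f_{1}=-\varepsilon u+\delta v,\qquad f_2=-\varepsilon u-\delta v,$$
$$f_3=-\varepsilon u+v-(1+\eta-\delta)\sigma,\qquad f_4=\|x\|^2/D^2-9,$$
and let $x^0=(0,\sigma)$. The level set lies in $\{\|x\|\le\sqrt{10}D\}$, which gives the stated constants.

Let $x=(u,\sigma)$ with $0\le u\le D$. Then $I(x)=\{1\}$ and $f_3(x)=f_1(x)-\eta\sigma$. Further, $\ell_1(d)=\ell_2(d)>\ell_3(d)$ and $\ell_4(d)\le-5<\ell_1(d)$. Since $\sigma<\delta$, the vector $-d$ is a convex combination of $\nabla f_1$ and $\nabla f_2$. Hence $d$ solves (2.1), with $J_k=\{1,2\}$.

Equation (2.2) reads $2\delta s_2=\|d\|^\tau$. So $s=(0,\beta)$, and $s$ passes the length test. The arc is
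$$x(t)=\big(u+t\varepsilon,\ \sigma+t\sigma(t/\eta-1)\big).$$
Every $t\ge2\eta$ is rejected, because
$$f_3(x(t))-f(x)\ge-t\varepsilon^2+t\sigma-\eta\sigma\ge t(\sigma/2-\varepsilon^2)>0.$$
At $t=\eta$ the arc reaches $(u+\eta\varepsilon,\sigma)$, and $f$ falls by $\eta\varepsilon^2\ge\alpha\eta(\varepsilon^2+\sigma^2)$. This step is accepted.

Thus $x^k=(k\eta\varepsilon,\sigma)$ and $d^k=d$ while $k\eta\varepsilon\le D$. For these $k$ we have $f(x^k)>-D\varepsilon$, whereas $f(2D,0)=-2D\varepsilon$. Since $\eta<8\varepsilon^2/\psi(\varepsilon)$, (3.3) follows.

It remains to check the four conditions. The function $\max\{f_1,f_2,f_3\}$ has kinks on two lines $v=0$ and $v=v_1=O(\varepsilon^2)$, with exactly two pieces active on each. Their gradients differ by a nonzero multiple of $(0,1)$. For $j\le3$, the quadratic $f_4-f_j$ is strictly convex and is negative at $(0,0)$ and $(0,v_1)$. So its gradient is nonzero at each of its zeros, and its $u$-derivative is nonzero at its zeros on the two lines. This proves (LI).

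The minimizer is the point $(u^*,0)$, $u^*>0$, at which $f_1=f_2=f_4$. The active gradients are $(-\varepsilon,\pm\delta)$ and $(2u^*/D^2,0)$. All three multipliers are positive, and the Hessian of the Lagrangian is positive definite. This proves (SC) and (SO). By Theorem 3.2, $x^k$ tends to this point and $d^k\to0$. Hence eventually $J_k=\{1,2,4\}\ni j_k$ and $P_k=0$, which gives (DM). ∎

**Remark 3.4.** The bound (3.3) survives deletion of the shift, if we allow $n=3$ and two alternating matrices. Let $\phi$ be smooth, even and convex, with bounded $\phi'$ and $\phi''$, zero on $[-\frac14,\frac14]$ and positive elsewhere. Introduce a third variable $w$ and add $\varepsilon^2\phi(w/\varepsilon)$ to $f_2$. Take $\delta=\varepsilon^2\phi(1-\eta/2)/(2\beta)$, so that again $\sigma<\delta<\frac12$. With $\kappa=(-1)^k$, put
$$x^k=(k\eta\varepsilon,\ \sigma,\ \kappa\eta\varepsilon/2),\qquad d^k=(\varepsilon,-\sigma,-\kappa\varepsilon),\qquad H_k=\begin{pmatrix}2&0&\kappa\\0&1&0\\ \kappa&0&1\end{pmatrix}.$$
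The new term vanishes near $x^k$, and $H_kd^k=(\varepsilon,-\sigma,0)$. So $d^k$ solves (2.1) with $J_k=\{1,2\}$. The system (2.2) without the shift gives $s=(0,\beta,0)$, and the arc search accepts $\eta$ by the same two inequalities.

## 4. The rate of convergence of Algorithm A

The problems of Theorem 3.3 depend on $\varepsilon$. We now show that the slowdown can last forever on a fixed problem. For $x=(u,v,w)$ put
$$q=\tfrac14(u^2+v^2)+w^2,\qquad \chi=\tfrac18(u^2-2uv),\qquad p=100u^2+v,$$
$$f_1=q+\chi,\qquad f_2=q-\chi,\qquad f_3=q+p+w,\qquad f_4=q+p-w.\tag{4.1}$$
These are strongly convex quadratics, and $f=q+\max\{|\chi|,p+|w|\}$ has the minimizer $x^*=0$. Conditions (LI) and (SC) fail there.

**Theorem 4.1.** *Apply Algorithm A to (4.1) with $H_k\equiv I_3$, with or without the shift. There is $\bar u>0$, depending on $\alpha$ and $\tau$, such that every $x^0$ in the open set*
$$U=\{x\mid 0<u<\bar u,\ \ 0<p<u^2/16,\ \ |w|<u^3\}$$
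*gives $\|x^k-x^*\|=\Theta(1/k)$ and $\|d^k\|=\Theta(1/k)$.*

With no correction, or any safe one, convergence from every starting point is linear by Theorem 3.2(c).

We shall show that the iterates stay in
$$\Omega=\{x\mid 0<u\le\bar u,\ \ p\ge0,\ \ f(x)\le4u^2,\ \ |w|\le35000u^3\}.$$
In the proof, $O$ and $o$ refer to $u\to0$, uniformly in $x\in\Omega$ and $t\in(0,1]$, and $\bar u$ is small. On $\Omega$ we have
$$0\le p\le4u^2,\qquad -100u^2\le v\le-96u^2,\qquad q=(\tfrac14+o(1))u^2,\qquad \chi=(\tfrac18+o(1))u^2.$$
A point of $\Omega$ is of *type I* if $\chi\ge p+|w|$, so that $j_k=1$. Otherwise it is of *type II*, and then $j_k=3$ for $w\ge0$ and $j_k=4$ for $w<0$. By symmetry, we treat only $w\ge0$ for type II.

**Lemma 4.2.** *At $x\in\Omega$ we have $d=(-u/2,-v/2,-2w)$ and $\tilde d=s$, where*
$$s=\tfrac u{16}(-1,1,0)+o(u),\quad s_3=0\qquad\text{(type I)},$$
$$s=\tfrac u{24}(-2,1,-1)+o(u)\qquad\text{(type II)}.$$

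**Proof.** The stated $d$ equals $-\frac12(\nabla f_1+\nabla f_2)$. Euler's identity gives $\chi+\nabla\chi^Td=0$, so $\ell_1(d)=\ell_2(d)$. Also $\ell_{3,4}(d)-\ell_1(d)=v/2\mp w<0$. Hence $d$ solves (2.1), and $J_k=\{1,2\}$.

Note that $\chi(x+d)=\chi/4$ and $\nabla\chi=\frac u4\big((1,-1,0)+o(1)\big)$. For type I, (2.2) is the single equation $\nabla\chi^Ts=-\chi/4+o(u^2)$, and $s$ is parallel to $\nabla\chi$. For type II, the difference and the sum of the two equations give
$$\nabla\chi^Ts=-\chi/4,\qquad 200us_1+s_2+s_3=O(u^2).$$
For $\xi=s/u$ the limiting equations are $\xi_1-\xi_2=-\frac18$ and, for type II, also $\xi_2+\xi_3=0$. The least-norm solution of a system of full row rank depends continuously on the data, which yields the formulas. In both cases $\|s\|<\|d\|$. ∎

Put $S=100u^2+v/2\in[50u^2,52u^2]$. Along the arc $x(t)=x+td+t^2s$ we have
$$\begin{aligned}
u(t)&=(1-t/2)u+t^2s_1, & p(t)&=p-tS+t^2(s_2+o(u)),\\
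v(t)&=(1-t/2)v+t^2s_2, & q(t)&=q-t\|d\|^2+O(t^2u^2),\\
w(t)&=(1-2t)w+t^2s_3, & \chi(t)&=(1-t)\chi+O(t^2u^2).
\end{aligned}\tag{4.2}$$

**Lemma 4.3.** *Let $x\in\Omega$, let $t$ be the accepted step, and mark values at the next iterate by $+$.*

(a) *$t=O(\sqrt u)$ and $u^+=u\big(1-(\frac12+o(1))t\big)$.*

(b) *If $x$ is of type II, then $t<1300u$. If moreover $t\le1000u$, then $p-p^+\ge8\big(u^2-(u^+)^2\big)$.*

(c) *$|w^+|\le35000(u^+)^3$ and $p^+\ge0$.*

**Proof.** (a) We have $p\ge0$ and $p^+\le f(x^+)\le4u^2$. So (4.2) gives $t^2u/25\le56u^2$, and both claims follow.

(b) Here $f_4(x^+)\le f(x)=f_3(x)$ and $s_2+s_3=o(u)$. Therefore
$$-2w^+=f_4(x^+)-f_3(x^+)\le f_3(x)-f_3(x^+)\le53tu^2+o(t^2u),\tag{4.3}$$
where we used $S+\|d\|^2+2w\le53u^2$. On the other hand, (4.2) gives
$$-2w^+\ge-70000u^3+(\tfrac1{12}+o(1))t^2u.$$
So $\theta=t/u$ satisfies $\frac1{12}+o(1)\le 53/\theta+70000/\theta^2$. This forces $\theta<1300$, because $1300^2/12>53\cdot1300+70000$.

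If $t\le1000u$, then $p-p^+\ge\big(50-\frac{1000}{24}-o(1)\big)tu^2$. Since $50-\frac{1000}{24}>8$ and $u^2-(u^+)^2=(1+o(1))tu^2$, the second claim follows.

(c) By (a), $(1-2t)|w|\le35000(u^+)^3$. This settles the bound on $w^+$ for type I. For type II it bounds $w^+$ from above, since $s_3<0$. From below, (4.3) and (b) give
$$-2w^+\le(68900+o(1))u^3\le70000(u^+)^3.$$

If $p\ge u^2/16$, then $p^+\ge p-52tu^2>0$ by (a). Suppose that $p<u^2/16$, so that $x$ is of type I. For every $t'\le\sqrt u/2$,
$$p(t')+|w(t')|\le(\tfrac5{64}+o(1))u^2<\chi(t').$$
Hence $f(x(t'))=f_1(x(t'))\le f(x)-t'\|d\|^2+O(t'^2u^2)$, and $t'$ satisfies (2.3). It follows that $t\ge\sqrt u/4$. Then (4.2) gives $p^+>p$. ∎

**Proof of Theorem 4.1.** The points of $U$ lie in $\Omega$ and are of type I. Suppose that $x^0,\dots,x^k\in\Omega$. By Lemma 4.3, $x^{k+1}\in\Omega$ will follow once we show that $f(x^{k+1})\le4u_{k+1}^2$.

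Let $i\le k$ be the last index of type I. If $u_{k+1}\ge u_i/3.2$, then
$$f(x^{k+1})\le f(x^i)=(\tfrac38+o(1))u_i^2\le4u_{k+1}^2,$$
as required.

Suppose instead that $u_{k+1}<u_i/3.2$. Choose $\rho\in[u_i/2,u_i)$ such that $1300\rho$ is an integer power of 2. Then $u_{k+1}<0.65\rho$. Consider the consecutive iterates with $0.65\rho\le u\le\rho$. Their indices lie in $(i,k]$, so they are of type II. Their steps are powers of 2 strictly below $1300\rho$, and hence
$$t\le650\rho\le1000u.$$
The first of these iterates has $u\ge(1-o(1))\rho$ and $p\le4\rho^2$. The successor of the last has $u<0.65\rho$ and $p\ge0$. Summing the inequality of Lemma 4.3(b) gives
$$4\rho^2\ge8\big(1-0.65^2-o(1)\big)\rho^2=(4.62-o(1))\rho^2,$$
a contradiction. Thus all iterates lie in $\Omega$.

Put $\theta_k=t_k/u_k$. Lemma 4.3(a) gives
$$\tfrac13\theta_k\le1/u_{k+1}-1/u_k\le\theta_k.\tag{4.4}$$
By Lemma 3.1(i) and (3.1), $\theta_k\ge c$. So $u_k=O(1/k)$.

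For the lower bound put $r_k=-v_k/u_k\in[96u_k,100u_k]$. By (4.2),
$$r_k-r_{k+1}=\frac{t_k^2(s_2u_k-s_1v_k)}{u_ku_{k+1}}\ge\frac{t_k^2}{25}.$$
Hence $1/r_{k+1}-1/r_k\ge c\theta_k^2$, and $\sum_{i<k}\theta_i^2\le C/u_k$. Now (4.4) and the Cauchy–Schwarz inequality give
$$1/u_k\le1/u_0+\sqrt{Ck/u_k},$$
so $1/u_k\le2/u_0+Ck$. Finally, $\|x^k\|$ and $\|d^k\|$ are both of exact order $u_k$. ∎

The next example satisfies (LI) and has no Maratos effect at all. For $x=(u,v,w)$ put
$$h_1=2v+w,\quad h_2=2v-w,\qquad f_1=\tfrac12\|x\|^2+h_1,\quad f_2=\tfrac12\|x\|^2+h_2,\quad f_3=\tfrac12\|x\|^2.\tag{4.5}$$
The minimizer is $x^*=0$, with multipliers $(0,0,1)$. If $H_k\to I_3$, then (LI), (SO) and (DM) hold, and only (SC) fails.

**Theorem 4.4.** *Consider problem (4.5).*

(a) *For every sequence $H_k\to I_3$, the uncorrected method terminates or converges Q-superlinearly.*

(b) *There are a starting point and a sequence $H_k\to I_3$ for which Algorithm A satisfies $\|x^k-x^*\|\ge\exp(-C\sqrt k\log k)$ for all large $k$. In particular, its convergence is not R-linear.*

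The matrices in (b) are constructed for the purpose and do not come from a quasi-Newton formula.

**Proof.** (a) We have $f(x+h)=\max_j\ell_j(h)+\frac12\|h\|^2$. Hence $(I_3-H)d\in\partial f(x+d)$, and strong convexity gives $\|x+d\|\le\|(I_3-H)d\|=o(\|d\|)$. Also $f(x+d)\le f(x)-d^THd+\frac12\|d\|^2$, so the unit step is eventually accepted.

(b) *One iteration.* Use $(u,h_1,h_2)$ as coordinates. Let $x$ satisfy $h_i>0$ and $h_{i'}=-\gamma<0$, where $\{i,i'\}=\{1,2\}$. Then $j_k=i$. Given $\eta,\sigma,\sigma'>0$, let $y$ have first coordinate $\eta u$, with $h_i(y)=-\sigma$ and $h_{i'}(y)=-\sigma'$. Put
$$d=y-x,\qquad H=I_3-\frac{yd^T+dy^T}{\|d\|^2}+\frac{(y^Td)\,dd^T}{\|d\|^4}.$$
Then $Hd=-x$ and $\|H-I_3\|\le3\|y\|/\|d\|$. When $H$ is positive definite, $d$ solves (2.1) with $J_k=\{3\}$.

Writing $\omega=\|d\|^\tau$, we obtain $s=\frac15(\sigma+\omega)\nabla h_i$ from (2.2). Along the arc,
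$$\begin{aligned}u(t)&=(1-t+t\eta)u,\\ h_i(t)&=(1-t)(h_i-t\sigma)+t^2\omega,\\ h_{i'}(t)&=-(1-t)\gamma-t\sigma'+\tfrac35t^2(\sigma+\omega).\end{aligned}\tag{4.6}$$

*One cycle.* A cycle starts at a point with $u=\rho$, $0<h_i\le\rho^2$ and $\rho^2\le\gamma\le2\rho^2$. Here $\rho>0$ is small, and $O$, $o$ refer to $\rho\to0$. Let $\Lambda=\log(1/\rho)$ and $N=\lfloor\Lambda/(3\log\Lambda)\rfloor$. Let $\eta$ be the power of 2 in $(1/(2\Lambda),1/\Lambda]$.

In each of the first $N$ iterations choose $\sigma'=\gamma$ and $\sigma=\frac53\gamma/\eta^2$. We claim that each accepts $t=\eta$ and exchanges the roles of $i$ and $i'$, and that after $l\le N$ of them
$$(1-l\eta)\rho\le u\le\rho,\qquad 0<h_i\le\rho^2,\qquad \rho^2\le\gamma\le2\rho^2(2/\eta)^l.\tag{4.7}$$

Assume (4.7). Since $N\eta=o(1)$ and $(2/\eta)^N\le\rho^{-1/3-o(1)}$, we have $u=(1+o(1))\rho$ and $\gamma,\sigma\le\rho^{3/2}$. Therefore
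$$\|d\|=(1+o(1))\rho,\qquad \|H-I_3\|=O(\eta),\qquad \|s\|<\|d\|,\qquad f(x)\le2\rho^2.$$
By (4.6), $h_{i'}(t)=\gamma(t^2/\eta^2-1)+\frac35t^2\omega$. For $t\ge2\eta$ this is at least $3\rho^2>f(x)$, so $t$ is rejected. For $t=\eta$,
$$h_{i'}(\eta)=\tfrac35\eta^2\omega\in(0,\rho^2],\qquad \gamma\le-h_i(\eta)\le2\gamma/\eta,$$
$$f(x(\eta))=\tfrac12\|x\|^2-\eta\,d^THd+O(\eta^2\rho^2).$$
So $\eta$ is accepted, and the claim follows by induction.

In the last iteration of the cycle put $\rho_+=\eta u$, and choose $\sigma=\rho_+^2$ and $\sigma'=2\rho_+^2$. Again $\|H-I_3\|=O(\eta)$ and $\|s\|<\|d\|$. Since $\tau>2$, we have $\omega=o(\rho_+^2)$. At $t=1$, (4.6) gives
$$u=\rho_+,\qquad h_i=\omega,\qquad h_{i'}=-\tfrac75\rho_+^2+\tfrac35\omega.$$
The value of $f$ there is $O(\eta^2\rho^2)$, whereas $f(x)-\alpha d^THd\ge(\frac12-\alpha-o(1))\rho^2$. So the unit step is accepted, and a new cycle starts with $\rho_+$ in place of $\rho$. Since $\eta\to0$ over successive cycles, $H_k\to I_3$.

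*The rate.* A cycle has $N+1\ge\Lambda/(3\log\Lambda)$ iterations and increases $\Lambda$ by $(1+o(1))\log\Lambda$. It therefore increases $(\Lambda/\log\Lambda)^2$ by $O(N+1)$. Hence the cycle containing iteration $k$ has $\Lambda=O(\sqrt k\log k)$. Within that cycle $\|x^k\|\ge\rho/2$, which proves (b). ∎

## 5. The rate of convergence of Algorithm B

The corrections of Algorithm B are safe, so it has the better bounds of Theorem 3.2. It remains to show that it avoids the Maratos effect. We assume only that the directions themselves are superlinear.

**H 5.1.** The $f_j$ are twice continuously differentiable, the algorithm generates an infinite sequence $x^k\to x^*$, and $\|x^k+d^k-x^*\|=o(\|x^k-x^*\|)$.

For a convergent sequence, the last property is the classical consequence of (LI), (SC), (SO) and (DM); see [15]. It also holds for (4.5) whenever $H_k\to I_3$, by the proof of Theorem 4.4(a).

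**Theorem 5.1.** *Under H 2.1, H 2.2 and H 5.1, Algorithm B takes $t_k=1$ for all large $k$, and*
$$\|x^{k+1}-x^*\|=O(\|x^k+d^k-x^*\|)=o(\|x^k-x^*\|).$$

**Proof.** Put $r=\|d^k\|$ and $e=\|y^k-x^*\|$. Then $r\to0$, $e=o(r)$, and $h=x^k-x^*=-d+o(r)$. For large $k$ we have $J_k\subseteq I(x^*)$. Since $H_kd^k\to0$, every cluster point $\bar\lambda$ of $\lambda^k$ satisfies (1.2) at $x^*$.

We first show that
$$f(x^k)\ge f(x^*)+\tfrac12d^THd+o(r^2).\tag{5.1}$$
It suffices to argue along subsequences with $\lambda^k\to\bar\lambda$. Let $W=\sum_j\bar\lambda_j\nabla^2f_j(x^*)$. Taylor expansions at $x^*$ and at $x^k$, respectively, give
$$\sum_j\bar\lambda_jf_j(x^k)=f(x^*)+\tfrac12h^TWh+o(r^2),$$
$$\sum_j\lambda^k_jf_j(x^k)=f(x^*)+d^THd-\tfrac12h^TWh+o(r^2).$$
The second uses $\sum_j\lambda_j^kg_j=-Hd$. Both left sides are at most $f(x^k)$, and averaging proves (5.1).

We next estimate the correction. For $j\in I(x^*)$ we have $f(y^k)-f_j(y^k)=O(e)=o(r)$. For the other indices this difference stays away from zero. So $E_k=I(x^*)$ for large $k$. Whenever $\|s\|=O(e)$,
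$$f_j(y^k+s)=f_j(y^k)+g_j^Ts+O(re).\tag{5.2}$$
Hence the pair $(x^*-y^k,f(x^*))$ gives (2.5) the value $O(r^2e^2)$. The minimizer $(s,\zeta)$ therefore satisfies
$$\|s\|=O(e),\qquad f_j(y^k)+g_j^Ts=\zeta+O(re),\quad j\in I(x^*).$$
By (5.2), $f_j(y^k+s)=\zeta+O(re)$ for these $j$. For a fixed multiplier $\bar\lambda$ at $x^*$ we have $\sum_j\bar\lambda_jf_j(y^k+s)=f(x^*)+O(e^2)$. Thus $\zeta=f(x^*)+o(r^2)$, and
$$M_k(s)=f(x^*)+o(r^2),\qquad f(y^k+s)=f(x^*)+o(r^2).$$

For large $k$ we have $\|s\|\le r$. So if Step 1.4′ rejects $s$, then $f(y^k)=M_k(0)<M_k(s)$. Whether or not $s$ is rejected,
$$f(x^k+d^k+\tilde d^k)\le f(x^*)+o(r^2)\le f(x^k)-\tfrac12d^THd+o(r^2),$$
by (5.1). Since $\alpha<\frac12$ and $d^THd\ge ar^2$, condition (2.3) holds at $t=1$ for large $k$. Finally, $\|x^{k+1}-x^*\|\le e+\|s\|=O(e)$. ∎
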